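# Structured Stochastic Bandits: Optimal Regret up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose arm parameters obey known structural constraints. Degenne, Shao and Koolen (2020) obtained regret $V\ln T+o(\ln T)$ on every regular structure, where $V$ is the Graves–Lai constant. We give an anytime algorithm that keeps this guarantee and reduces the remainder to $O(\ln\ln T)$ at almost every instance of every semialgebraic structure.

For convex semialgebraic structures, including linear and logistic bandits, we determine the next term. At almost every instance whose optimal allocations identify the parameter, the regret is at most $V\ln T+\kappa\ln\ln T+O(1)$. The coefficient $\kappa$ is given by the dual solutions of the Graves–Lai program and the ranks of its closest-alternative maps, and it can have either sign. The algorithm also has a uniform UCB-type guarantee, and a matching lower bound holds for all algorithms with such a guarantee.

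## 1 Introduction

In a structured bandit, a pull of one arm can carry information about the others. Graves and Lai (1997), extending Lai and Robbins (1985), expressed the value of this information through an optimisation problem. Its value $V$ is the best possible coefficient of $\ln T$ in the regret. The main theorem of Degenne et al. (2020) states that their saddle-point algorithms attain $V$ on all compact structures satisfying a regularity condition.

Such a statement allows an excess regret almost as large as $\ln T$. We ask how much excess is necessary, and how it depends on the structure.

### 1.1 Structured stochastic bandits

The $K$ arms belong to a non-degenerate $\sigma^2$-sub-Gaussian exponential family with densities $\exp(\vartheta x-\psi(\vartheta))$. An instance is a vector $\theta$ of natural parameters, so arm $k$ has mean $\psi'(\theta_k)$. It lies in a known set $\mathcal M$ with at least two points.

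As in Degenne et al. (2020), each $\theta\in\mathcal M$ has a unique best arm $i^*(\theta)$, and $\mathcal M$ has compact closure in the open parameter space. Fix a compact parameter interval $J$ with $\operatorname{cl}\mathcal M\subset(\operatorname{int}J)^K$. On $J$, the function $\psi''$ is bounded above and away from zero. We write
$$d(a,b)=\psi(b)-\psi(a)-\psi'(a)(b-a),\qquad I(N;\theta,\lambda)=\sum_kN_k\,d(\theta_k,\lambda_k).$$

Let $\Delta_k(\theta)$ be the gap of arm $k$, let $\Delta_{\min}(\theta)$ be the difference between the two largest means, and let $R_T(\theta)$ be the expected regret. Put $\neg i=\operatorname{cl}\{\lambda\in\mathcal M:i^*(\lambda)\ne i\}$.

Let $E$ be the affine hull of $\mathcal M$ and $E_0$ its direction space. *Almost every* refers to Lebesgue measure on $E$. A set of arms is *identifying* if no nonzero vector of $E_0$ vanishes on it.

An algorithm is *sub-UCB* if, for some constant $C$,
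$$R_T(\lambda)\le \frac{C\ln T}{\Delta_{\min}(\lambda)}\qquad\text{for all }\lambda\in\mathcal M,\ T\ge2.\tag{1}$$
Since gaps are bounded, anytime UCB satisfies (1) (Lattimore and Szepesvári, 2020, Theorem 8.1). An algorithm that is told the horizon need satisfy (1) only at that horizon.

### 1.2 Contributions

- We give one sub-UCB anytime algorithm that is asymptotically optimal at every instance. On semialgebraic structures its excess over $V\ln T$ is $O(\ln\ln T)$ almost everywhere.
- On convex semialgebraic structures, at almost every instance with $V>0$ and identifying optimal allocations, we determine the optimal sub-UCB regret up to $O(1)$. We do so both with and without knowledge of the horizon.
- We show that structure can reverse the sign of the second term. For a simple Lipschitz structure it is $\frac{K-5}{2}V\ln\ln T$.

### 1.3 Related work on structure adaptive methods

First-order optimal methods include those of Combes et al. (2017), Degenne et al. (2020) and Van Parys and Golrezaei (2024). The linear case is treated by Lattimore and Szepesvári (2017) and Kirschner et al. (2021). Dong and Ma (2023) and Wagenmaker and Foster (2023) cover general decision problems. We claim no novelty for first-order optimality. To our knowledge, none of these analyses gives a remainder below a power of $\ln T$. Jun and Zhang (2020) obtain a $\ln\ln T$ remainder for finite classes, but lose a constant factor in the leading term.

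The closest second-order results concern unstructured bandits. Garivier et al. (2019) prove a lower bound with second term of order $-\ln\ln T$ under a condition like (1). Honda and Takemura (2015) and Garivier et al. (2022) attain that order. We borrow from Garivier et al. (2019) the use of alternatives whose margin shrinks with $T$. The name sub-UCB comes from Lattimore (2018).

The almost-everywhere cost of $\frac12\ln n$ per parameter is due to Rissanen (1984). Second-order efficiency in sequential design with finitely many hypotheses goes back to Keener (1984). We also use the tracking of plug-in allocations (Garivier and Kaufmann, 2016) and a fallback to UCB after a failed test (Lattimore and Szepesvári, 2017).

## 2 Algorithm and Results

### 2.1 Asymptotic Lower Bound

For $i=i^*(\theta)$, the constant in the theorem of Degenne et al. (2020) is
$$V(\theta)=\inf\{\langle N,\Delta(\theta)\rangle:\ N\ge0,\ I(N;\theta,\lambda)\ge1\ \ \forall\lambda\in\neg i\}.\tag{2}$$
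The value is unchanged if we set $N_i=0$ and keep only the constraints in
$$\Lambda(\theta)=\{\lambda\in\neg i:\lambda_i=\theta_i\}.$$
Indeed, let $N$ satisfy these constraints and let $\eta>0$. The set $\{\lambda\in\neg i:I((1+\eta)N;\theta,\lambda)\le1\}$ is compact and avoids $\lambda_i=\theta_i$. A large weight on arm $i$, which is free, therefore makes $(1+\eta)N$ feasible for (2).

The reduced program has minimisers, which we call *optimal allocations*. An allocation is *identifying* if its support together with $i$ is identifying. The feasible point $N_k=1/d(\theta_k,\theta_i)$ gives
$$V(\theta)\le2\sigma^2K/\Delta_{\min}(\theta).\tag{3}$$

### 2.2 Charts and the Second-Order Coefficient

**Definition 1.** A *chart* is a set $U\subset\mathcal M$, open in $E$ and with a constant best arm $i$, together with a $C^2$ selection $N(\theta)$ of optimal allocations with constant support $S$.

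It is *plain* if $N(\theta)$ depends only on the coordinates in $A=S\cup\{i\}$. We then set $Z=(K/2+2)N$.

It is *sharp* if it carries the following data, in which case we set $A=[K]$.

- A finite nonempty family of $C^2$ maps $a^j:U\to E$ of constant rank, with $a^j(\theta)\in\Lambda(\theta)$. We put $r_j=\dim\ker Da^j$ and $\gamma_j=r_j/2-2$.
- A $C^2$ map $Z:U\to\mathbb R^K$ with $Z_i=0$ and $Z_k\ge0$ for $k\notin S$.

These must satisfy four conditions at each $\theta\in U$.

**(S1)** Every optimal allocation is identifying.

**(S2)** We have $I(Z(\theta);\theta,a^j(\theta))\ge\gamma_j$ for all $j$. Moreover, $\kappa(\theta):=\langle Z(\theta),\Delta(\theta)\rangle$ equals $\sum_jq_j\gamma_j$ for some $q$ in
$$\mathcal D(\theta)=\Big\{q\ge0:\ \sum_jq_j=V(\theta),\ \ \sum_jq_j\,d(\theta_k,a^j_k(\theta))\le\Delta_k(\theta)\ \ \forall k\Big\}.$$

**(S3)** With $c>0$ uniform on compact subsets of $U$, every $\lambda\in\Lambda(\theta)$ satisfies
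$$I(N(\theta);\theta,\lambda)\ge1+c\min_j|\lambda-a^j(\theta)|^2+c\,\Delta_i(\lambda).$$

**(S4)** For each $a\in\Lambda(\theta)$ there is $c>0$ such that, for all small $\varepsilon>0$, some $\lambda\in\mathcal M$ has $\lambda_i=a_i$, $i^*(\lambda)\ne i$, $|\lambda-a|\le\varepsilon$ and $\Delta_{\min}(\lambda)\ge c\varepsilon$.

An *atlas* is a countable, possibly empty, family of disjoint charts, each plain or sharp.

The next proposition, proved in Appendix E, supplies atlases. It needs no uniqueness of primal or dual solutions.

**Proposition 1.**

(a) If $\mathcal M$ is semialgebraic in the natural or the mean parameters, a finite atlas covers almost all of $\mathcal M$.

(b) Let $\mathcal K$ be a compact convex semialgebraic set of natural parameters on which no two coordinates agree identically. Let $\mathcal M$ consist of its points with a unique best arm. Then the atlas can be chosen so that almost every $\theta$ with $V(\theta)>0$ and (S1) lies in a sharp chart. There the $a^j(\theta)$ are the minimisers of $I(N(\theta);\theta,\cdot)$ on $\Lambda(\theta)$, and
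$$\kappa(\theta)=\max_{q\in\mathcal D(\theta)}\ \frac12\sum_jq_jr_j\ -\ 2V(\theta).\tag{4}$$

### 2.3 Noise-Free Case

We first motivate the sampling target. The proofs do not rely on this paragraph. Around time $e^m$, condition (1) tolerates an error probability $e^{-m}/\varepsilon^2$ under an alternative in which arm $i$ has gap $\varepsilon$. By (S3), that gap adds evidence of order $m\varepsilon$. The critical gap is thus $1/m$, which saves $2\ln m$ units of evidence. On the other hand, each $a^j$ is shared by an $r_j$-dimensional family of instances. About $m^{r_j/2}$ of them are distinguishable, which costs $\frac{r_j}2\ln m$ units.

A learner who knew $\theta$ would therefore aim for the counts
$$\tau_m(\theta)=mN(\theta)+(\ln m)Z(\theta),$$
whose regret on a sharp chart is $Vm+\kappa\ln m$. The plug-in version of this target fluctuates on the scale $\sqrt m$, and pulls cannot be undone. Appendix B shows that tracking it nevertheless costs only $O(1)$.

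### 2.4 Chart-Based Reward Maximisation

**Patches.** Cover each chart by countably many closed balls of $E$, called *cores*, and enumerate all of them by $p=1,2,\dots$. Core $p$ has centre $o_p$ and radius $\rho_p$. The concentric closed ball $Q_p$ of radius $3\rho_p$ is its *patch*. We take the radii so small that:

- $Q_p$ lies in the chart, and $N_k(x)\le2N_k(x')$ for all $x,x'\in Q_p$;
- in a sharp chart, for each $j$ there are bi-Lipschitz $C^1$ coordinates $(\alpha,\omega)$ near $Q_p$, with $\omega\in\mathbb R^{r_j}$, in which $a^j$ is a bi-Lipschitz function of $\alpha$ alone.

The second property is the constant rank theorem.

Put $\chi_p=1+2\max_{Q_p}\|N\|_\infty$. Constants $\beta$, $C_*$ and $b_p\ge0$ are fixed in Appendix A. We then choose $m_p\ge\max(b_p,\chi_p)$ so large that, for all $m\ge m_p$, $x\in Q_p$ and $k$,
$$C_*m^{-1/5}\le\rho_p/2,\qquad \tau_m(x)_k+b_pN_k(x)+1\le m(2N_k(x)+1).\tag{5}$$

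**Estimates.** Exploration samples form a *pool*, with counts $n_k$ and reward sums $X_k$. The *empirical parameter* $\bar\theta_k$ is the point of $J$ whose mean is closest to $X_k/n_k$; it is arbitrary if $n_k=0$. Let
$$s(n)=\max_{H\text{ identifying}}\ \min_{k\in H}n_k,$$
and let $\tilde\theta\in E$ be the least-squares fit to $(\bar\theta_k)_{k\in H}$ for a maximising $H$. Within a chart we use the log-likelihood
$$\ell(z)=\sum_{k\in A\setminus\{i\}}\big(z_kX_k-n_k\psi(z_k)\big).$$
Write $g_m=\ln(m+2)$. To *raise* a count to $t$ is to pull the arm until $n_k\ge t$. Ties are broken measurably.

**Algorithm 1.** Start with an empty pool and $w=0\in\mathbb R^K$. Stage $m=1,2,\dots$ runs as follows.

1. *Selection.* Let $\delta=\beta\sqrt{g_m/s(n)}$, and let $p$ be the first core within distance $\delta$ of $\tilde\theta$. If it exists, $\delta\le\rho_p/4$ and $m\ge m_p$, go to step 2. Otherwise, if $s(n)<g_m^2$, pull an arm with the smallest count and repeat step 1. Otherwise go to step 3.

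2. *Fine exploration.* Use the chart of $Q_p$. Raise the counts on $S\cup\{i\}$ to $\sqrt m$. Pull arm $i$ another $m^4$ times outside the pool, and let $y$ be the empirical parameter of these pulls. If coordinate $i$ is constant on $E$, let $y$ be that constant instead. Then repeat:
   - Let $x$ be the maximiser of $\ell$ on $\{z\in Q_p:z_i=y\}$ closest to $\tilde\theta$. If this set is empty or $|x-o_p|>2\rho_p$, *abort* to step 4.
   - If some arm has $n_k<\tau_m(x)_k+b_pN_k(x)$, pull one such arm.
   - If there is no such arm, *certify* $i$ provided $n_k\le\chi_pm$ on $A\setminus\{i\}$, and in any case go to step 4.

3. *Coarse exploration.* Raise all counts to $g_m^2$.
   - If $\Delta_{\min}(\bar\theta)\ge g_m^{-1/4}$, minimise $\langle N,\Delta(\bar\theta)\rangle$ over $N\in[0,g_m^{1/4}]^K$ subject to $I(N;\bar\theta,\lambda)\ge1+g_m^{-1/8}$ on $\neg i^*(\bar\theta)$. If there is a minimiser $N^{(m)}$ of cost at most $4\sigma^2K/\Delta_{\min}(\bar\theta)$, add it to $w$ and raise each $n_k$ to $w_k$.
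   - Using the updated pool, certify an arm $i$ with $I(n;\bar\theta,\lambda)\ge m+\sqrt m$ on $\neg i$, if there is one.

4. *Exploitation.* For $\lceil e^m\rceil$ rounds, play the certified arm. Without a certificate, continue a single copy of UCB that uses only its own samples. These rounds do not enter the pool.

After stage $m$, every pool count is at most $2m^2$.

If $T$ is known, the *horizon-aware variant* lets step 4 of stage $\lceil\ln T-\ln\ln T\rceil$ last until time $T$.

### 2.5 Main Result

**Theorem 1.** For every structure and every atlas, Algorithm 1 is sub-UCB and satisfies:

(a) $\limsup_T R_T(\theta)/\ln T\le V(\theta)$ for every $\theta\in\mathcal M$;

(b) $R_T(\theta)\le V(\theta)\ln T+O(\ln\ln T)$ for every $\theta$ in a chart of the atlas;

(c) $R_T(\theta)\le V(\theta)\ln T+\kappa(\theta)\ln\ln T+O(1)$ for every $\theta$ in a sharp chart of the atlas.

The same holds for the horizon-aware variant, with $\kappa-V$ in place of $\kappa$. The implied constants in (b) and (c) depend on $\theta$.

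**Theorem 2.** Let $U$ be a sharp chart. Every sub-UCB anytime algorithm satisfies, for almost every $\theta\in U$,
$$\limsup_{T\to\infty}\big(R_T(\theta)-V(\theta)\ln T-\kappa(\theta)\ln\ln T\big)>-\infty.$$
For horizon-aware sub-UCB algorithms the same holds with $\kappa-V$ in place of $\kappa$.

The proofs are in Appendices C and D. Theorem 1(a) is the guarantee of Degenne et al. (2020), here without their regularity assumption. Parts (b) and (c) sharpen it, and Theorem 2 shows that (c) can be improved by a diverging amount only on a null set.

## 3 Examples

**Unimodal, Lipschitz, concave and categorised bandits.** Restricted to a box, these structures are semialgebraic with nonempty interior. Theorem 1(b) holds at almost every instance.

**Linear and logistic bandits.** Let $E=\{(\langle f_k,\vartheta\rangle)_k:\vartheta\in\mathbb R^D\}$, for distinct features $f_k$ spanning $\mathbb R^D$ with $D\ge2$. Let $\mathcal K=E\cap[-B,B]^K$. Gaussian rewards give linear bandits, and Bernoulli rewards give logistic bandits.

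If $\|\theta\|_\infty<B/3$, every feasible allocation $N$ is identifying. Otherwise some $v\in E_0$ vanishes on $i$ and on the support of $N$, with $v_k=\|v\|_\infty=1$ for some $k$. Then $\lambda=\theta+\frac{2B}3v$ lies in $\Lambda(\theta)$ and $I(N;\theta,\lambda)=0$, a contradiction. In particular $V(\theta)>0$, since $\{i\}$ is not identifying. So Theorems 1(c) and 2 apply at almost every such $\theta$, with $\kappa$ given by (4).

**A structure with a positive second term.** Take $K\ge3$ unit-variance Gaussian arms in a large box, with $|\theta_k-\theta_l|\le1$ for $k,l<K$. Consider interior instances with best arm $K$ and all other gaps near $3/2$. The closest alternative $a^j$ raises arm $j$ to $\theta_K$ and every other arm $k<K$ to $\theta_K-1$.

When the gaps equal $3/2$, the constraint matrix is $\mathrm{Id}+\frac18\mathbf 1\mathbf 1^\top$. It is invertible, and both the primal and the dual systems have positive solutions. These properties persist nearby, so the optimal allocation is unique and samples every suboptimal arm. Each $a^j$ depends only on $\theta_K$, so $r_j=K-1$ and
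$$\kappa=\tfrac{K-5}{2}\,V.$$
For $K\ge6$ this is positive. Hence the order of the remainder in Theorem 1(b) cannot be improved in general.

## 4 Open Questions in Structured Bandits

We do not determine the coefficient of $\ln\ln T$ when some optimal allocation fails to identify the instance. If $\mathcal M$ is null in its affine hull, as for sparse bandits, we obtain only (1) and Theorem 1(a).

Our improvement is statistical. The constants $b_p$ and $m_p$ come from compactness, and we make no claim about running time or short horizons. It would be interesting to obtain Theorem 1(c) with updates as cheap as those of Degenne et al. (2020).

## A Concentration Results

Unless stated otherwise, $c$ and $C$ are positive constants depending only on the family and on $\mathcal M$. Pool samples, the samples defining each $y$, and UCB samples come from independent i.i.d. sequences. Let $\xi_k(s)$ be the centred sum of the first $s$ pool samples of arm $k$.

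For a chart with best arm $i$, let $W=\{v\in E_0:v_i=0\}$. Fix $u\in E_0$ with $u_i=1$, or $u=0$ if coordinate $i$ is constant on $E$. Write $|v|_A^2=\sum_{k\in A}v_k^2$. In both kinds of chart,
$$\sum_{k\in S}v_k^2\ge c|v|_A^2\qquad(v\in W).\tag{6}$$
An estimate $x$ that does not cause an abort is interior to its patch, so
$$\nabla\ell(x)\perp W.\tag{7}$$

### A.1 Confidence Intervals

Let $G_m$ be the event that both of the following hold:

- $\xi_k(s)^2\le100\sigma^2sg_m$ for all $k$ and all $s\le2m^2$;
- for every arm $i$, the value $y$ that stage $m$ would obtain is within $1/m$ of $\theta_i$.

The second property fails with probability at most $2Ke^{-cm^2}$. A union bound gives $\mathbb P(G_m^c)\le Cm^{-48}$.

Let $m_0$ be the first index from which all $G_m$ hold, increased to a sufficiently large constant if necessary. Uniformly in $\theta$,
$$\mathbb P_\theta(m_0>m)\le Cm^{-47}.\tag{8}$$
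There are finitely many identifying sets, so
$$|\tilde\theta-\theta|\le C\max_{k:\,n_k\ge s(n)}|\xi_k(n_k)|/n_k.\tag{9}$$
We fix $\beta$ so that $|\tilde\theta-\theta|\le\delta$ on $G_m$.

**Lemma 1.** If a stage $m\ge m_0$ is fine with patch $p$, then $\theta\in Q_p$ and the stage does not abort.

If $\theta$ lies in a chart, there is $C_\theta$ such that all stages $m\ge m_1:=\max(m_0,C_\theta)$ are fine and use a fixed finite set of patches of that chart. Their selection steps pull only while $s(n)<C_\theta' g_m$, for another constant $C'_\theta$.

*Proof.* Selection gives $|\tilde\theta-o_p|\le5\rho_p/4$ and $|\theta-o_p|\le3\rho_p/2$. Take $C_*\ge|u|$. Then $\theta^y=\theta+(y-\theta_i)u$ lies in $Q_p$ and has $i$-th coordinate $y$.

Put $v=x-\theta^y\in W$. From $\ell(x)\ge\ell(\theta^y)$ and strong convexity of $\psi$, with sums over $A\setminus\{i\}$,
$$c\sum_kn_kv_k^2\le\sum_k\big(|\xi_k(n_k)|+Cn_k/m\big)|v_k|.\tag{10}$$
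On $G_m$, Cauchy–Schwarz gives $\sum_kn_kv_k^2\le Cg_m$. By (6),
$$|v|_A\le C\sqrt{g_m/\min_{k\in S}n_k},\tag{11}$$
where the right side is zero if $S=\emptyset$. This is at most $Cm^{-1/5}$.

Use a linear right inverse of the restriction of $W$ to the coordinates in $A$. It yields $x''\in E$ that agrees with $x$ on $A$ and has $|x''-\theta|\le C_*m^{-1/5}$; this fixes $C_*$. By (5), $x''$ lies in $Q_p$, so it is also a maximiser. Hence $|x-\tilde\theta|\le|x''-\tilde\theta|\le3\rho_p/4$, and $|x-o_p|\le2\rho_p$.

Now let core $p^*$ contain $\theta$. On $G_m$, selection only considers indices $p\le p^*$. If $m\ge\max_{p\le p^*}m_p$, it accepts at the latest when $\delta\le\min_{p\le p^*}\rho_p/4$. This holds once $s(n)\ge C'_\theta g_m$, which is below $g_m^2$ for large $m$. The accepted patch contains $\theta$, and charts are disjoint. ∎

### A.2 Exploration Stopping Rule

**Lemma 2.** The $b_p$ can be chosen so that, for all $\lambda\in\mathcal M$ and all arms $i$ with $\varepsilon=\Delta_i(\lambda)>0$,
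$$\mathbb P_\lambda(\text{stage }m\text{ certifies }i)\le\frac{Ce^{-m}m^2}{(1+m\varepsilon)^4}\le Ce^{-m}\min\Big\{\frac1{\varepsilon^2},\frac1{m^2\varepsilon^4}\Big\}.$$

*Proof.* Since $\varepsilon$ is bounded, any term of order $m^{-2}e^{-m}$ is acceptable.

*Coarse certificates.* For a deterministic count vector $n$, the variables $Y_k=n_kd(\bar\theta_k,\lambda_k)$ are independent. Chernoff's bound gives $\mathbb P(Y_k>t)\le2e^{-t}$, so $\mathbb Ee^{(1-1/m)Y_k}\le2m$. A union bound over the at most $(2m^2)^K$ count vectors bounds the probability by $(4m^3)^Ke^{2-m-\sqrt m}$, which is acceptable.

*Fine certificates.* The event $|y-\lambda_i|>1/m$ has acceptable probability, so we exclude it. Fix a patch $p$ with best arm $i$ and $m\ge m_p$. Below, $c_p$ and $C_p$ depend on the patch but not on $b_p$, $m$ or $\lambda$.

Let $\mathcal Z$ be a maximal $m^{-1/2}$-separated subset of $\{z\in Q_p:z_i=\lambda_i\}$. Suppose that $i$ is certified with final estimate $x$. The point $x'=x+(\lambda_i-y)u$ lies in $Q_p$, and $\lambda\in\Lambda(x')$. Pick $z\in\mathcal Z$ within $m^{-1/2}$ of $x'$. Since $z-\lambda\in W$, (7) gives
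$$\ell(z)-\ell(\lambda)=\sum_{k\in A\setminus\{i\}}n_k\big(d(x_k,\lambda_k)-d(x_k,z_k)\big).$$
The subtracted part is at most $C_p$, because $n_k\le\chi_pm$. The counts dominate their targets, $|x-x'|\le C/m$ and $b_p\le m$. Therefore
$$\ell(z)-\ell(\lambda)\ge(m+b_p)I(N(x');x',\lambda)+(\ln m)I(Z(x');x',\lambda)-C_p.\tag{12}$$

For fixed $z$, the process $e^{\ell(z)-\ell(\lambda)}$ is a mean-one martingale under $\mathbb P_\lambda$. By Ville's inequality it ever reaches $e^t$ with probability at most $e^{-t}$.

In a plain chart, the right side of (12) is at least $m+b_p+(K/2+2)\ln m-C_p$, and $|\mathcal Z|\le C_pm^{K/2}$. The patch contributes at most $C_pe^{-b_p}m^{-2}e^{-m}$.

In a sharp chart, let $j$ minimise $t=|\lambda-a^j(x')|$. By (S2), $I(Z(x');x',\lambda)\ge\gamma_j-C_pt$. Apply (S3), absorb $C_pt\ln m$ into half of $c_pmt^2$ plus a constant, and use that $a^j$ is Lipschitz. This gives
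$$\ell(z)-\ell(\lambda)\ge m+b_p+\gamma_j\ln m+c_pm\varepsilon+c_pm|\lambda-a^j(z)|^2-C_p.$$

For an integer $h\ge1$, consider the points of $\mathcal Z$ with $|\lambda-a^j(z)|\le hm^{-1/2}$. Their $\alpha$-coordinates lie in a ball of radius $C_phm^{-1/2}$. By volume comparison, there are at most $C_ph^Km^{r_j/2}$ of them. Summing over $h$,
$$\sum_{z\in\mathcal Z}e^{-c_pm|\lambda-a^j(z)|^2}\le C_pm^{r_j/2}.$$
A union bound over $j$ and $z$ shows that the patch contributes at most $C_pe^{-b_p}e^{-m}m^2e^{-c_pm\varepsilon}$.

In both cases the contribution is at most $C_p'e^{-b_p}e^{-m}m^2(1+m\varepsilon)^{-4}$. Choose $b_p$ with $C'_pe^{-b_p}\le2^{-p}$ and sum over $p$. ∎

## B Tracking

Let $n(L)$ be the vector of pool counts after stage $L$.

**Lemma 3.** If $\theta$ lies in a chart, then
$$\sum_{k\in A}\Delta_k(\theta)\,\mathbb E n_k(L)\le V(\theta)L+\langle Z(\theta),\Delta(\theta)\rangle\ln L+O(1).$$

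*Proof.* Constants may depend on $\theta$, and $L$ is large. Sums run over $A\setminus\{i\}$.

**Rough bounds.** Enlarge $C_\theta$ if needed, and consider a stage $m>m_1$. The previous stage left $n_k\ge cm$ on $S$, so neither selection nor the initial raising pulls an arm of $S$. In a sharp chart, also $s(n)\ge\sqrt{m-1}$, so selection pulls nothing.

Thus an arm of $A\setminus\{i\}$ is pulled only when $n_k<\tau_m(x)_k+C$. The stage ends with $n_k\ge\tau_m(x^m)_k$, where $x^m$ is its final estimate. By (11), all its estimates have $|x-\theta|_A\le Cm^{-1/3}$.

For $k\in A\setminus(S\cup\{i\})$ it follows that
$$n_k(L)\le2m_1^2+Z_k(\theta)\ln L+C,$$
which suffices for these arms.

For the arms of $S$ we work on $\Omega=\{m_1\le L^{1/4}\}$. Its complement has probability $O(L^{-11})$ and contributes $o(1)$. On $\Omega$,
$$n_k(m)=mN_k(\theta)+O(L^{2/3})\qquad(L/4\le m\le L,\ k\in A\setminus\{i\}).\tag{13}$$

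**Stability.** For a small $\eta\in(0,1)$, define
$$\Gamma_m=\max_k\ \sup_{s\ge0}\Big(\big|\xi_k(n_k(m-1)+s)-\xi_k(n_k(m-1))\big|-\eta s\Big).$$
The unused samples are i.i.d. given the past. Ville's inequality gives $\mathbb P(\Gamma_m>t)\le2Ke^{-2\eta t/\sigma^2}$.

Fix $m=L-h>L/2$. Let $\nu$ be the number of pool pulls of $A\setminus\{i\}$ in stages $m,\dots,L$. Let $x$ be any estimate computed in those stages, with counts $n$. Put $x^\circ=x^{m-1}$, $n^\circ=n(m-1)$ and
$$v=x-x^\circ-(x_i-x_i^\circ)u\in W.$$
Note that $|x_i-x_i^\circ|\le C/L$. Subtracting the two instances of (7),
$$\sum_kn_k\big(\psi'(x_k)-\psi'(x^\circ_k)\big)v_k=\sum_k\Big(\xi_k(n_k)-\xi_k(n_k^\circ)+(n_k-n_k^\circ)\big(\psi'(\theta_k)-\psi'(x_k^\circ)\big)\Big)v_k.$$
By (6) and (13), the left side is at least $cL|v|_A^2-C|v|_A$. The right side is at most $C(\Gamma_m+\eta\nu+\nu L^{-1/3})|v|_A$. So, for large $L$ and with $C$ independent of $\eta$,
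$$L|x-x^\circ|_A\le C(1+\Gamma_m+\eta\nu).$$

For each arm pulled in these stages, compare the target at its last pull with $n_k^\circ\ge\tau_{m-1}(x^\circ)_k$. Since $N$ and $Z$ are locally Lipschitz in $|\cdot|_A$, summing over arms gives $\nu\le C(1+h+\Gamma_m+\eta\nu)$. For small $\eta$ we conclude that $\nu\le C(1+h+\Gamma_m)$, and hence
$$L|x-x^\circ|_A\le C(1+\Gamma_m+\eta h).\tag{14}$$

**Overshoot.** For $k\in S$, let $e_k=n_k(L)-\tau_L(x^L)_k\ge0$. By (13), the last pull of $k$ up to stage $L$ occurs in a stage $m=L-h>L/2$. Let $x$ be the estimate that triggered it. Apply (14) to both $x$ and $x^L$, and use $N_k(x^L)\ge c$:
$$e_k\le C+\tau_m(x)_k-\tau_L(x^L)_k\le C(1+\Gamma_m+\eta h)-ch.$$
Fix $\eta$ with $C\eta\le c/2$. Then
$$\mathbb E[e_k^2\mathbf 1_\Omega]\le C+2\sum_{0\le h<L}\mathbb E\big[(C\Gamma_{L-h}-ch/2)_+^2\big]\le C.\tag{15}$$

**Bias.** Write $\xi_k=\xi_k(n_k(L))$. Optional stopping gives $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2\le C\,\mathbb En_k(L)\le CL$. In particular $\mathbb E[\xi_k\mathbf 1_\Omega]=o(1)$.

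Let $f=x^L-\theta^y\in W$, with $y$ from stage $L$. By (6), (10) and (13), $|f|_A\le C(1+|\xi|)/L$ on $\Omega$. Hence $\mathbb E[|f|_A^2\mathbf 1_\Omega]\le C/L$.

Put $\zeta_k=n_k(L)-LN_k(\theta)$. The last bound, (15) and the bound for arms outside $S$ give $\mathbb E[\zeta_k^2\mathbf 1_\Omega]\le CL$. A Taylor expansion of (7) shows that, for every $v\in W$,
$$L\sum_kN_k(\theta)\psi''(\theta_k)f_kv_k=\sum_k\xi_kv_k+O\big((1+L|f|_A^2+|\zeta||f|_A)\,|v|_A\big).$$
Take expectations on $\Omega$ with the deterministic choice $v=\mathbb E[f\mathbf 1_\Omega]$. By (6) and Cauchy–Schwarz, $|\mathbb E[f\mathbf 1_\Omega]|_A\le C/L$.

Since $N$ is a $C^2$ function of the coordinates in $A$,
$$L\,\mathbb E[N(x^L)\mathbf 1_\Omega]=LN(\theta)+O(1).$$
Also $(\ln L)|Z(x^L)-Z(\theta)|=O(1)$ on $\Omega$. Substituting into $n_k(L)=\tau_L(x^L)_k+e_k$ finishes the proof. ∎

## C Regret Bound Proof

We prove Theorem 1. By time $T$, at most $L=\lceil\ln T\rceil$ stages have started. We charge their exploration in full. The regret has four sources: the pulls defining $y$, wrong certificates, UCB, and the pool.

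**The first three terms.** By Lemma 1, the pulls defining $y$ have no regret from stage $m_0$ on. They cost at most $C\,\mathbb Em_0^5\le C$.

By Lemma 2, wrong certificates cost at most
$$C\sum_{m\le L}\min\{\Delta_{\min}^{-1},\ m^{-2}\Delta_{\min}^{-3}\}.$$
This is at most $CL/\Delta_{\min}$, and it is $O(1)$ for fixed $\theta$.

UCB costs at most $C\ln T/\Delta_{\min}$. Let $m_3$ be the last stage without a certificate. It is independent of the UCB samples, and UCB plays at most $e^{m_3+2}$ rounds. So UCB costs $O(1)$ whenever $\mathbb Em_3<\infty$.

**The uniform bound.** In a coarse stage $m\ge m_0$, we have $|\bar\theta-\theta|\le Cg_m^{-1/2}$. If $N^{(m)}$ is added to $w$, the gap test ensures $i^*(\bar\theta)=i^*(\theta)$ and $\Delta_k(\theta)\le2\Delta_k(\bar\theta)$ for all $k$. Thus
$$\langle N^{(m)},\Delta(\theta)\rangle\le16\sigma^2K/\Delta_{\min}(\theta).$$

In a fine stage $m\ge m_0$, Lemma 1 and (5) show that the targets raise $n_k$ to at most $m(4N_k(\theta)+1)$. All other demands add at most $C(m_0^2+L)$ to each count. By (3) and (8), the pool costs at most $CL/\Delta_{\min}$. This proves (1).

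**Instances in a chart.** The targets never raise a count above $\chi_pm$. More precisely, the rough bounds of Appendix B give
$$n_k(m)\le2m_1^2+mN_k(\theta)+O(m^{2/3})\qquad(k\in A\setminus\{i\}).$$
Since $\chi_p\ge1+N_k(\theta)$, every stage beyond $C_\theta m_1^2$ issues a certificate. So $\mathbb Em_3<\infty$.

Lemma 3 now gives (c), because $A=[K]$ in a sharp chart. In a plain chart, an arm outside $A$ is pulled after stage $m_1$ only by selection, when its count is at most $s(n)$. By Lemma 1 its count is at most $2m_1^2+C'_\theta g_L+1$. This gives (b), and with it (a) on charts.

**Instances outside all charts.** By Lemma 1, all stages from $m_0$ on are coarse. Fix a small $\eta>0$ and a feasible point $N^\circ$ of (2) with cost at most $V+\eta$.

For $m\ge m_2:=\max(m_0,C_{\theta,\eta})$, the gap test passes and $(1+\eta)N^\circ$ is feasible in step 3. By (3), it also meets the cost limit. Replacing $\bar\theta$ by $\theta$ changes costs and constraints by $O(g_m^{-1/4})$. Hence $N^{(m)}$ is added to $w$, and
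$$\langle N^{(m)},\Delta(\theta)\rangle\le(1+\eta)(V+\eta)+Cg_m^{-1/4}.$$
The expected pool cost is therefore at most $(1+\eta)(V+\eta)L+o(L)$.

At the end of stage $m\ge m_2$, every $\lambda\in\neg i^*(\theta)$ satisfies
$$I(n;\bar\theta,\lambda)\ge\sum_{l=m_2}^m\big(1+g_l^{-1/8}-Cg_l^{-1/4}\big)\ge(m-m_2)\big(1+\tfrac12g_m^{-1/8}\big).$$
For large $m\ge m_2^2$, this exceeds $m+\sqrt m$. So $\mathbb Em_3<\infty$. Letting $\eta\to0$ proves (a).

**Known horizon.** Now $L=\lceil\ln T-\ln\ln T\rceil$, and only the last block changes. Since $Te^{-L}\le\ln T$, a wrong certificate in that block costs at most
$$C\ln T\,\min\{\Delta_{\min}^{-1},\ L^{-2}\Delta_{\min}^{-3}\}.$$
The block uses UCB with probability at most $\mathbb Em_3/L$, at expected cost $O(1)$. Finally,
$$VL+\kappa\ln L=V\ln T+(\kappa-V)\ln\ln T+O(1).\qquad∎$$

## D Lower Bound Proof

Fix a sharp chart $U$ and a sub-UCB algorithm. Let $T_m=\lceil e^m\rceil$. Let $n^m$ count all pulls up to time $T_m$, and put $F_m=\{n_i^m\ge T_m/2\}$. Let $\tilde\theta^m$ be the estimator $\tilde\theta$ computed from these pulls.

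For $\theta\in U$, (1) gives
$$\sum_{k\ne i}\mathbb E_\theta n^m_k\le C_\theta m,\qquad\mathbb P_\theta(F_m^c)\le C_\theta me^{-m}.\tag{16}$$

We first show that a nearly optimal algorithm must collect enough data to estimate $\theta$.

**Lemma 4.** If $\theta\in U$ and $R_{T_m}(\theta)\le V(\theta)m+O(\sqrt m)$, then for $L\le m\le2L$,
$$\mathbb E_\theta\min\{L|\tilde\theta^m-\theta|^2,\ K\ln L\}\le C_\theta.$$

*Proof.* Fix $a\in\Lambda(\theta)$, and take $\lambda$ from (S4) with $\varepsilon=1/m$. Let $\Xi$ be the log-likelihood ratio of $\theta$ against $\lambda$ at time $T_m$. By (1), $\mathbb P_\lambda(F_m)=O(m^3e^{-m})$. Jensen's inequality gives
$$\mathbb E_\theta[(m-\Xi)_+\mathbf 1_{F_m}]\le\ln\big(1+e^m\mathbb P_\lambda(F_m)\big)=O(\ln m).$$
The difference $\Xi-I(n^m;\theta,\lambda)$ is a martingale to which arm $i$ does not contribute. By (16) its variance is $O(m)$, and replacing $\lambda$ by $a$ changes $I$ by $O(1)$ in expectation. Hence
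$$\mathbb E_\theta\big(m-I(n^m;\theta,a)\big)_+=O(\sqrt m).\tag{17}$$

For $q\in\mathcal D(\theta)$, we have $\langle n^m,\Delta\rangle\ge\sum_jq_jI(n^m;\theta,a^j)$. So (17) bounds the expected shortfall of $\langle n^m,\Delta\rangle$ below $Vm$. Together with the hypothesis,
$$\mathbb E_\theta|\langle n^m,\Delta\rangle-Vm|=O(\sqrt m).\tag{18}$$

We claim that there are $c>0$ and a finite set $\Lambda_0\subset\Lambda(\theta)$ with the following property. If $N\ge0$ has cost at most $V+c$ and $I(N;\theta,a)\ge1-c$ on $\Lambda_0$, then $\{i\}\cup\{k:N_k\ge c\}$ is identifying. Otherwise, let $c\to0$ and let $\Lambda_0$ increase to a dense subset. With $N_i$ set to zero, the counterexamples are bounded. Any limit point is a non-identifying optimal allocation, contrary to (S1).

Apply the claim to $n^m/m$. By (16)–(18) and Markov's inequality, $s(n^m)\ge cm$ with probability $1-O(m^{-1/2})$. On that event, (9) bounds $|\tilde\theta^m-\theta|$ by $C\max_k\sup_{s\ge cm}|\xi_k(s)|/s$. This has second moment $O(1/m)$, by Doob's inequality for reverse martingales. The complementary event contributes $O(m^{-1/2}\ln L)$. ∎

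*Proof of Theorem 2.* We treat anytime algorithms first. Suppose that the expression in the theorem tends to $-\infty$ on a set $\mathcal B$ of positive measure. This set is Borel, since $R_T$ is continuous, and we may restrict it to one patch. Lemma 4 applies at each of its points.

**Reduction to single alternatives.** Write $\operatorname{avg}$ for the average over $L<m\le2L$, and set
$$Y_{j,L}(\theta)=\gamma_j\ln L+\operatorname{avg}\big(m-\mathbb E_\theta I(n^m;\theta,a^j(\theta))\big).$$
With $q$ from (S2),
$$\operatorname{avg}\big(R_{T_m}(\theta)-Vm-\kappa\ln L\big)\ge-\sum_jq_jY_{j,L}(\theta).$$
Thus $\max_jY_{j,L}\to\infty$ on $\mathcal B$. By Egorov's theorem, after shrinking $\mathcal B$ to a subset of positive measure, there are $L_1<L_2<\cdots$ with
$$\max_jY_{j,L_t}(\theta)\ge t\qquad\text{for all }\theta\in\mathcal B\text{ and all }t.\tag{19}$$

**Change of measure on a fibre.** Fix $j$ and a fibre $\Phi=\{\alpha=\text{const}\}$ of the patch. Equip it with the measure $d\omega$, which is a unit mass if $r_j=0$. On $\Phi$, the map $a^j$ has a constant value $a$. For large $L$, take $\lambda$ from (S4) with $\varepsilon=1/L$. This one alternative serves the whole fibre.

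Define the positive bounded statistic
$$\varphi_{m,\theta}=\big(1+e^m\mathbf 1_{F_m}\big)\big(e^{-L|\tilde\theta^m-\theta|^2}+L^{-K}\big).$$
The divergence between the laws of the first $T_m$ rounds under $\theta$ and $\lambda$ equals $\mathbb E_\theta I(n^m;\theta,\lambda)$. The Donsker–Varadhan inequality gives
$$\mathbb E_\theta I(n^m;\theta,\lambda)\ge\mathbb E_\theta\ln\varphi_{m,\theta}-\ln\mathbb E_\lambda\varphi_{m,\theta}.$$
For $\theta\in\mathcal B\cap\Phi$, Lemma 4 and (16) give $\mathbb E_\theta\ln\varphi_{m,\theta}\ge m-C_\theta$. By (16), replacing $\lambda$ by $a$ on the left costs at most $C_\theta$. Averaging over $m$ and using Jensen's inequality,
$$Y_{j,L}(\theta)\le C_\theta+\ln H_L(\theta),\qquad H_L(\theta):=L^{\gamma_j}\operatorname{avg}\mathbb E_\lambda\varphi_{m,\theta}.\tag{20}$$

**Integration over the fibre.** By considering the largest $m$ for which $F_m$ holds, we get
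$$\sum_{m\le2L}e^m\mathbf 1_{F_m}\le4n_i^{2L}.$$
By (1) and (S4), $\mathbb E_\lambda n_i^{2L}\le C_\Phi L^3$. Hence
$$\operatorname{avg}\ e^m\mathbb P_\lambda(F_m)\le C_\Phi L^2.\tag{21}$$
The coordinates are bi-Lipschitz. So, for every value of $\tilde\theta^m$, the second factor of $\varphi_{m,\theta}$ integrates over $\Phi$ to at most $C_\Phi L^{-r_j/2}$. Therefore
$$\int_\Phi H_L\,d\omega\le C_\Phi L^{\gamma_j+2-r_j/2}=C_\Phi.$$

By Markov's inequality and Borel–Cantelli, almost every point of $\Phi$ has $H_{L_t}\le e^{t/2}$ for all large $t$. By (20), almost every point of $\mathcal B\cap\Phi$ then has $Y_{j,L_t}<t$ for all large $t$. The functions $Y_{j,L}$ are continuous, so Fubini's theorem extends this to almost every point of $\mathcal B$. There are finitely many $j$, which contradicts (19).

**Known horizon.** Replace the average by the single index $m=L$, and run the algorithm with horizon $T_L$. Now (1) gives $e^L\mathbb P_\lambda(F_L)\le C_\Phi L^3$ in place of (21). The same proof applies with $\gamma_j-1$ in place of $\gamma_j$, and $\sum_jq_j(\gamma_j-1)=\kappa-V$. ∎

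## E Examples of Structures: Proof of Proposition 1

We work in the o-minimal structure $\mathbb R_{\rm an}$, which contains the semialgebraic sets and the restrictions of $\psi$ and $\psi'$ to $J$. We use the following facts (van den Dries and Miller, 1996).

- Sets and maps defined by first-order formulas from definable data are definable. This includes closures and derivatives.
- Every definable family of nonempty sets has a definable selection.
- Given finitely many definable sets and maps, $E$ has a finite partition into definable cells, compatible with the sets, on which the maps are $C^2$. Cells that are not open are null.

### E.1 Semialgebraic Structures

For each $i$ and each $S\not\ni i$, restrict the reduced program to allocations supported in $S$. Its data depend only on the coordinates of $\theta$ in $S\cup\{i\}$. Where it is feasible, choose a minimiser as a definable function of these coordinates.

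Order the sets $S$ by increasing cardinality. At each $\theta$, take the first $S$ whose restricted value is $V(\theta)$. By minimality, the chosen minimiser has support exactly $S$. The open cells of a decomposition adapted to $\mathcal M$, $i$, $S$ and this selection are plain charts. This proves (a).

### E.2 Convex Structures

Fix the best arm $i$. Let $\mathcal J$ be the set of arms $j$ with $\lambda_j>\lambda_i$ somewhere on $\mathcal K$. The set $\mathcal M$ is dense in the convex set $\mathcal K$, so
$$\Lambda(\theta)=\bigcup_{j\in\mathcal J}C_j(\theta),\qquad C_j(\theta)=\{\lambda\in\mathcal K:\lambda_j\ge\lambda_i=\theta_i\}.$$

For $j\in\mathcal J$, the function $y\mapsto\max\{\lambda_j-\lambda_i:\lambda\in\mathcal K,\ \lambda_i=y\}$ is concave and somewhere positive. It therefore has at most two zeros, and none if coordinate $i$ is constant. Discard every $\theta$ such that $\theta_i$ is one of these zeros, or two coordinates of $\theta$ agree, or $\theta$ lies on the relative boundary of $\mathcal K$. This removes a definable null set.

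Let $\mathcal X$ be the set of remaining instances with best arm $i$, with $V>0$ and with (S1). It is definable.

**Condition (S4).** Let $a\in C_j(\theta)$. The slice $\{\lambda\in\mathcal K:\lambda_i=\theta_i\}$ contains points with $\lambda_j>\lambda_i$. It also contains $\theta$, so no two coordinates agree identically on it. We can therefore pick $b$ in the slice with distinct coordinates and $b_j>b_i$.

Along $(1-t)a+tb$, each coordinate difference is affine in $t$ and not identically zero. Its absolute value is thus at least $ct$ for small $t>0$. Arm $j$ strictly beats arm $i$ at these points. This proves (S4).

**The maps $N$ and $a^j$.** Choose a definable optimal allocation $N$ on $\mathcal X$. It is identifying, so $f=I(N(\theta);\theta,\cdot)$ is strongly convex on the slice. Hence $f$ has a unique minimiser $a^j(\theta)$ on each nonempty $C_j(\theta)$.

Call $j$ *active* if $f(a^j)=1$. Some $j$ is active, since otherwise $N\ne0$ could be scaled down. Pass to open cells on which $N$ and all $a^j$ are $C^2$. Refine them so that the support $S$, the nonempty sets $C_j$, the active indices and the ranks are constant. The chart uses the active indices.

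**Condition (S3).** Let $\lambda\in C_j(\theta)$, where $j$ is taken to be a best arm of $\lambda$ if $\Delta_i(\lambda)>0$. If $j$ is inactive, then $f(\lambda)\ge1+c$ locally uniformly in $\theta$. This suffices because $\mathcal K$ is bounded.

If $j$ is active, strong convexity gives $f(\lambda)\ge1+c|\lambda-a^j|^2$. Next, put $t=(\theta_i-\theta_j)/(\lambda_j-\theta_j)\in(0,1]$. The point $\theta+t(\lambda-\theta)$ lies in $C_j(\theta)$. Since $f$ is convex and $f(\theta)=0$, we get $1\le tf(\lambda)$, that is,
$$f(\lambda)\ge1+\frac{\lambda_j-\lambda_i}{\theta_i-\theta_j}\ge1+c\,\Delta_i(\lambda).$$
Averaging the two bounds proves (S3).

**Condition (S2).** Each constraint function $N'\mapsto\min_{\lambda\in C_j}I(N';\theta,\lambda)$ is concave. Its minimiser at $N(\theta)$ is unique, so by Danskin's theorem it is differentiable there, with gradient $(d(\theta_k,a_k^j))_k$. Slater's condition holds by scaling.

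The Karush–Kuhn–Tucker conditions give multipliers $q\ge0$ on the active indices with
$$\sum_jq_j\,d(\theta_k,a_k^j)\le\Delta_k\quad\text{for all }k,\quad\text{with equality on }S.$$
Multiply by $N_k$ and sum over $k$. This shows that, given the inequalities, equality on $S$ is equivalent to $\sum_jq_j=V$. So $\mathcal D(\theta)$ is nonempty and compact, and it is the dual feasible set of the linear program
$$\min\big\{\langle Z,\Delta\rangle:\ I(Z;\theta,a^j)\ge\gamma_j\text{ for active }j,\ \ Z_i=0,\ \ Z_k\ge0\text{ for }k\notin S\big\}.$$
By linear programming duality, the minimum is attained and equals (4).

Choose a minimiser $Z$ definably, and refine the cells so that it is $C^2$. The open cells are sharp charts covering almost all of $\mathcal X$. Do this for every $i$, and apply Appendix E.1 to the rest of $\mathcal M$. This proves (b). ∎
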